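\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,670pt},centering]{geometry}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\oc}{\Omega_{\mathrm{c}}}
\newcommand{\ce}{\mathcal{E}}
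\newcommand{\arc}[2]{\mathopen{]}#1,#2\mathclose{[}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[When the best vaccination is also the worst]{Optimal vaccinations:
  When the best strategy is also the worst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  In a heterogeneous population, the trade-off between the cost of a vaccination and the
  effective reproduction number $R_e$ is described by two curves: the Pareto frontier of
  the best strategies and the anti-Pareto frontier of the worst ones. We determine all the
  next-generation kernels for which these curves can meet at a level $0<R_e<R_0$.

  For an affine cost, one common point forces the curves to coincide. This happens for
  rank one kernels adapted to the cost, and for exactly one other family, whose members
  have infinite rank and no analogue with finitely many subpopulations. If any extensive
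  cost is allowed, a common point is possible if and only if the population is a star or
  a one-way ring with finitely many gates. As an application, we describe the large dense
  directed networks in which all the induced subnetworks of a given proportion have
  asymptotically the same spectral radius. Among tournaments, they are the noisy rankings.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Best and worst vaccinations in metapopulation models}

Consider a population made of $N$ groups, and let $K_{ij}$ be the mean number of
infections caused in group $i$ by one case in group $j$. A perfect vaccine is distributed,
and leaves a \textbf{non-vaccinated fraction} $\eta_i$ in group $i$. As in Hill and
Longini~\cite{HL}, the strategy $\eta\in[0,1]^N$ is assessed through its cost $C(\eta)$
and its effective reproduction number $R_e(\eta)$, the spectral radius of
$K\cdot\mathrm{Diag}(\eta)$. Without vaccination, this number is $R_0$.

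Delmas, Dronnier and Zitt~\cite{ddz-theo,ddz} extended this problem from matrices to
kernels on a general measure space. Among the strategies which bring $R_e$ to a given
level, they consider the cheapest ones (Pareto optimal, or ``best'') and the most
expensive ones (anti-Pareto optimal, or ``worst''). The outcomes of these strategies form
the Pareto and anti-Pareto frontiers, and the gap between the two measures what can be
gained by targeting. In~\cite{ddz}, they show that a strategy which disconnects the
population is never among the worst, and they describe each frontier for reducible,
irreducible and positive kernels. That description does not say whether the frontiers
stay apart. We ask the following question.
\begin{center}
  \emph{For which populations can a non-trivial strategy be both best and worst?}
\end{center}

Some restriction on the cost is needed, since for a positive kernel one could take
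$C=R_0-R_e$. We answer the question for the two classes of costs singled out
in~\cite{ddz}, the affine and the extensive ones. We assume no symmetry, regularity or
boundedness of the kernel.

\subsection{Populations in which targeting is useless}

Suppose that the cost is the number of doses. If $K$ has rank one, then
$R_e(\eta)=\sum_i K_{ii}\eta_i$. When moreover $K_{ii}$ is proportional to the size of
group $i$, all the strategies with the same cost perform equally well. With finitely many
groups, this turns out to be the only way for the frontiers to meet. In a continuous
population there is a second way.

\begin{example}[A ranked population]\label{ex:ranked}
  Let $a>b>0$, and consider on $[0,1]$, with the Lebesgue measure, the kernel:
  \[
    \kk_{a,b}(x,y)=a\ind{\{y<x\}}+b\ind{\{y\geq x\}}.
  \]
  Its non-zero eigenvalues are $(a-b)/(\log(a/b)+2i\pi n)$ for $n\in\Z$, so it has
  infinite rank. Nevertheless, we have for every strategy:
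  \[
    R_e(\eta)=L(a,b)\int_0^1\eta(x)\,\rd x,
    \quad\text{where}\quad L(a,b)=\frac{a-b}{\log a-\log b}.
  \]
  We also set $\kk_{a,a}=a$ and $L(a,a)=a$.
\end{example}

This identity is known in another guise. Up to conjugation by an exponential, $\kk_{a,b}$
is the next-generation kernel of a homogeneous model with seasonal transmission, where $x$
is the time of year. The threshold of that model depends only on the mean transmission
rate; see Baca\"er and Guernaoui~\cite{BG}. Our first result, Theorem~\ref{th:affine}, is
the converse. If the frontiers meet at a single level for an affine cost, then the kernel
is $\kk_{a,b}$ for some $a\geq b$, up to a conjugation and a change of variable.

The closest earlier results on the shape of $R_e$ are the sufficient conditions for
convexity or concavity in~\cite{ddz-Re}. They concern diagonally symmetrizable operators,
whose spectrum is real, and so do not cover Example~\ref{ex:ranked}. Our proof relies on
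an idea from Rota's work on Reynolds operators~\cite{Rota}, which is to represent the
operator as the resolvent of a measure-preserving flow.

\subsection{Rings and stars}

A cost is extensive if it is additive over disjoint parts of the population. For a
metapopulation this means $C(\eta)=\sum_i\phi_i(\eta_i)$, with arbitrary continuous
decreasing functions $\phi_i$ vanishing at $1$. This freedom creates new examples.

\begin{example}[Oriented cycle]
  If each group only infects the next one along a cycle, with $K_{i+1,i}=1$, then
  $R_e(\eta)=(\eta_1\cdots\eta_N)^{1/N}$; see~\cite[Section~2.3]{ddz-ex}. Let
  $\ell\in(0,1)$ and take $\phi_i=-\log$ on $[\ell^N,1]$. Every strategy with
  $R_e(\eta)=\ell$ is then both best and worst.
\end{example}

Our second result, Theorem~\ref{th:ext}, lists all the kernels whose frontiers meet for
some extensive cost. In a \emph{star}, every infection between distinct groups involves
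one central group. In a \emph{ring}, the population is arranged on an oriented circle,
transmission has a product form along each arc, and it cannot jump over some distinguished
groups, the \emph{gates}. For $N=4$, here are a star, a ring without gates and a ring with
gates $1$ and $3$:
\[
  \begin{pmatrix} *&1&1&1\\ 1&*&0&0\\ 1&0&*&0\\ 1&0&0&* \end{pmatrix},\qquad
  \begin{pmatrix} *&q&q&q\\ 1&*&q&q\\ 1&1&*&q\\ 1&1&1&* \end{pmatrix},\qquad
  \begin{pmatrix} *&0&q&q\\ 1&*&0&0\\ 1&1&*&0\\ 0&0&1&* \end{pmatrix}.
\]
Here $q\in(0,1]$, the diagonal is arbitrary, and rows and columns may be multiplied by
positive numbers. For any kernel outside the list, any extensive cost and any level in
$(0,R_0)$, the best strategy is strictly cheaper than the worst.

The directed graphs underlying these matrices are known in combinatorics. Stars, complete
digraphs and ``circles of transitive tournaments'' are the non-prime pieces in Cunningham's
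split decomposition of strongly connected digraphs~\cite{Cun}. A related algebraic problem,
on matrices whose principal minors depend only on their size, is treated by Huang and
Oeding~\cite{HO}. Our proof uses neither result, since our hypothesis bears only on one
level set of the leading eigenvalue. We differentiate the additivity of this level set, a
device which is classical in web geometry~\cite{BB}, and a total order appears at the
third derivative.

\subsection{Large directed networks}

Many properties force a large dense graph to be quasirandom when they hold in all its
large induced subgraphs. See Chung, Graham and Wilson~\cite{CGW}, Simonovits and
S\'os~\cite{SS}, and, for tournaments, Buci\'c, Long, Shapira and Sudakov~\cite{BLSS}.
Example~\ref{ex:ranked} shows that the spectral radius does not have this effect in
directed networks. Corollary~\ref{cor:net} gives all the exceptions. For tournaments, they
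look like a ranking in which each match is won by the better player with a fixed
probability.

\subsection{Organization of the paper}

Section~\ref{sec:setting} contains the framework and two lemmas on ordered populations.
Affine costs are treated in Section~\ref{sec:affine} and extensive costs in
Section~\ref{sec:ext}. Section~\ref{sec:net} gives the application to networks.

\section{Setting, notations and previous results}\label{sec:setting}

\subsection{Kernels and reproduction numbers}

Let $(\Omega,\mathscr F,\mu)$ be a non-zero $\sigma$-finite measure space. By a
\emph{kernel} we always mean a measurable function $\kk:\Omega^2\to\R_+$ whose double norm
\[
  \Big(\int_\Omega\norm{\kk(x,\cdot)}_{p'}^p\,\mu(\rd x)\Big)^{1/p}
\]
is finite for some $p\in(1,\infty)$, with $1/p+1/p'=1$. The operator
$Tf(x)=\int\kk(x,y)f(y)\,\mu(\rd y)$ is then compact on $L^p$. For $\xi\in L^\infty_+$, we
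denote by $M_\xi$ the multiplication by $\xi$ and set $R_e(\xi)=\rho(TM_\xi)$, where $\rho$
is the spectral radius. We write $R_e[\kk]$ when the kernel varies. \textbf{We assume that
$R_0=R_e(\un)$ is positive.} The strategies are the elements of
$\Delta=\{\eta\in L^\infty:0\leq\eta\leq1\}$. The function $R_e$ is non-decreasing and
positively homogeneous, and it is continuous on $\Delta$ for the weak-* topology, for which
$\Delta$ is compact; see~\cite[Section~3.3]{ddz}.

A set $A$ is \emph{invariant} if $\kk=0$ a.e.\ on $A^c\times A$. The kernel is
\emph{irreducible} if each invariant set is null or has null complement. If $R_e(\xi)>0$,
the Krein--Rutman theorem provides non-negative eigenfunctions of $TM_\xi$ and of its
adjoint for the eigenvalue $R_e(\xi)$. When $\kk$ is irreducible and $\xi=\un$, they are
positive a.e.; see~\cite[Chapter~V]{Sch}. Pairing with an eigenfunction of the adjoint
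gives, for $\lambda>0$:
\begin{equation}\label{eq:PF}
  T(\xi\psi)=\lambda\psi\ \text{ for some a.e.\ positive }\psi\in L^p
  \quad\Longrightarrow\quad R_e(\xi)=\lambda .
\end{equation}

\subsection{Costs, frontiers and contact}

A \emph{cost} is a weak-* continuous function $C:\Delta\to\R_+$ such that $C(\un)=0$, and
$C(\eta)>C(\eta')$ whenever $\eta\leq\eta'$ and $\eta\neq\eta'$. It is
\emph{extensive}~\cite[Section~5.4]{ddz} if $C(\eta\wedge\eta')=C(\eta)+C(\eta')$ whenever
$\eta\vee\eta'=\un$. Up to a constant factor, an \emph{affine} cost has the form:
\begin{equation}\label{eq:affine}
  C(\eta)=1-\nu(\eta),\quad\text{with}\quad
  \nu(\eta)=\int_\Omega\eta\,\rd\nu,\quad \rd\nu=c\,\rd\mu,\quad c>0,\quad\nu(\Omega)=1 .
\end{equation}
Affine costs are extensive. For $\ell\in[0,R_0]$, set:
\[
  C_\star(\ell)=\min\{C(\eta):R_e(\eta)\leq\ell\}
  \quad\text{and}\quad
  C^\star(\ell)=\max\{C(\eta):R_e(\eta)\geq\ell\}.
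\]
We recall from~\cite[Section~3.4]{ddz} that both extrema are attained on $\{R_e=\ell\}$. A
strategy $\eta$ is Pareto optimal if and only if $C(\eta)=C_\star(R_e(\eta))$, and
anti-Pareto optimal if and only if $C(\eta)=C^\star(R_e(\eta))$. The two frontiers are the
graphs of $C_\star$ and $C^\star$.

\begin{definition}[Contact]
  The frontiers \emph{touch at level} $\ell\in(0,R_0)$ if $C_\star(\ell)=C^\star(\ell)$,
  that is, if $C$ is constant on $\{\eta\in\Delta:R_e(\eta)=\ell\}$.
\end{definition}

The only anti-Pareto optimal strategy with $R_e=0$ is $\zero$, and the only Pareto optimal
strategy with $R_e=R_0$ is $\un$. So the frontiers touch at some level if and only if a
strategy other than $\zero$ and $\un$ is both Pareto and anti-Pareto optimal.

The next lemma is the \emph{cordon sanitaire} argument of~\cite[Section~5.3]{ddz}, applied
to a uniform strategy.

\begin{lemma}[Contact implies irreducibility]\label{lem:irr}
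  If the frontiers touch, then:
  \begin{equation}\label{eq:strict}
    R_e(\ind{A})<R_0\quad\text{whenever}\quad\mu(A^c)>0 .
  \end{equation}
  A kernel which satisfies~\eqref{eq:strict} is irreducible.
\end{lemma}

\begin{proof}
  If $R_e(\ind{A})=R_0$ and $\mu(A^c)>0$, the strategies $(\ell/R_0)\ind{A}$ and
  $(\ell/R_0)\un$ both have loss $\ell$, but their costs differ. For the second assertion,
  if $A$ is invariant then $T$ is block triangular, and thus
  $R_0=\max(R_e(\ind{A}),R_e(\ind{A^c}))$.
\end{proof}

\subsection{Groups and rankings}

We call the atoms of $\mu$ in $\mathscr F$ \emph{groups}, and treat each of them as a
point $x$ of mass $\mu(x)$. There are at most countably many. The rest of $\Omega$ is the
atomless part $\oc$. The phrase ``for a.e.\ $x\neq y$'' means for a.e.\ pair $(x,y)$ whose
coordinates do not lie in the same group.

A \emph{ranking} is a bounded measurable function $\theta:\Omega\to\R$ such that
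$\theta(x)\neq\theta(y)$ for a.e.\ $x\neq y$. Rankings exist, because an atomless
probability space carries a uniform random variable. Given a ranking, we write $y\prec x$
for $\theta(y)<\theta(x)$. The \emph{arc} from $y$ to $x$ is:
\[
  \arc yx=\{z:y\prec z\prec x\}\ \text{ if }y\prec x,
  \qquad
  \arc yx=\{z:z\succ y\text{ or }z\prec x\}\ \text{ if }y\succeq x .
\]

\begin{lemma}[Transitive relations]\label{lem:rank}
  Let $s$ be an antisymmetric measurable function on $\Omega^2$ with $|s(x,y)|=1$ for
  a.e.\ $x\neq y$. Suppose that the set of cyclic triples, that is, those with
  $s(x,y)=s(y,z)=s(z,x)\neq0$, is null. Then, for some ranking, we have
  $\{s=1\}=\{(x,y):y\prec x\}$ a.e.
\end{lemma}

\begin{proof}
  We may assume that $\mu$ is finite. Set $\theta(x)=\int s(x,z)\,\mu(\rd z)$. For a.e.\
  $(x,y)$ with $s(x,y)=1$, the hypothesis gives $s(x,\cdot)\geq s(y,\cdot)$ a.e., and the
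  inequality is strict at $x$ (resp.\ $y$) if this point is a group. Hence
  $\theta(x)\geq\theta(y)$, with equality only if $x,y\in\oc$ and $s(x,\cdot)=s(y,\cdot)$
  a.e. If such ties had positive measure, $\theta$ would be constant on a set
  $B\subset\oc$ of positive measure, and $s(x,z)$ would depend only on $z$ on $B^2$. By
  antisymmetry $s$ would vanish on $B^2$, which is excluded.
\end{proof}

For a finite signed measure $n\ll\mu$ and $A\in\mathscr F$, set:
\[
  \ce_n(A)=\mathrm e^{n(A\cap\oc)}\prod_{\text{groups }x\in A}(1+n(x)).
\]
The following formula is standard in product integration; see~\cite{GJ}.

\begin{lemma}[Volterra equations]\label{lem:volterra}
  Fix a ranking, $F_0\in\R$ and finite signed measures $n,\lambda\ll\mu$. If a bounded
  function satisfies $F(x)=F_0+\int_{y\prec x}(F\,\rd n+\rd\lambda)$ a.e., then a.e.:
  \[
    F(x)=F_0\,\ce_n(\{z\prec x\})+\int_{y\prec x}\ce_n(\arc yx)\,\lambda(\rd y).
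  \]
  The two expressions for $F(x)$ also agree at an extra point $x=\infty$ ranked last.
\end{lemma}

\begin{proof}
  Iterate the equation. The mass of $\{z_1\prec\dots\prec z_j\}\cap A^j$ under
  $|n|^{\otimes j}$ is at most $|n|(A)^j/j!$, so the remainder tends to $0$. The masses of
  these sets under $n^{\otimes j}$, for $j\geq0$, add up to $\ce_n(A)$.
\end{proof}

\section{Contact for an affine cost}\label{sec:affine}

\subsection{The classification}

\begin{theorem}[Affine costs]\label{th:affine}
  Let $\kk$ be a kernel with $R_0>0$ and let $C$ be the affine cost~\eqref{eq:affine}. The
  following properties are equivalent.
  \begin{enumerate}[(i)]
  \item\label{a:touch} The frontiers touch at some level.
  \item\label{a:slice} For some $\alpha\in(0,1)$, the function $R_e$ is constant on
    $\{\eta\in\Delta:\nu(\eta)=\alpha\}$.
  \item\label{a:lin} We have $R_e(\eta)=R_0\,\nu(\eta)$ for all $\eta\in\Delta$.
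  \item\label{a:form} There exist $a\geq b>0$ and measurable functions
    $h:\Omega\to(0,\infty)$ and $\theta:\Omega\to[0,1]$ such that:
    \begin{equation}\label{eq:form}
      \kk(x,y)=\frac{h(x)}{h(y)}\,\kk_{a,b}(\theta(x),\theta(y))\,c(y)\quad\text{a.e.},
    \end{equation}
    and either $a=b$, or $\theta$ is uniformly distributed under $\nu$.
  \end{enumerate}
  In this case, we have $R_0=L(a,b)$.
\end{theorem}

\begin{remark}
  The case $a>b$ requires $\mu$ to be atomless. In that case, the products of $\kk$ along
  the two orientations of a triangle differ by a factor $a/b$. So if there is at least one
  group, or if $\kk$ is symmetric up to positive factors in $x$ and in $y$, contact forces
  $\kk$ to have rank one.
\end{remark}

\begin{remark}[Optimal rays]
  Under~\ref{a:lin}, every strategy is both best and worst. Thus one non-trivial strategy
  with this property makes all the rays optimal. In contrast with the optimal ray theorem
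  of~\cite[Section~4.1]{ddz}, convexity of $R_e$ is here a conclusion.
\end{remark}

\subsection{A rigidity property of Markov operators}

The theorem rests on the following proposition. The first step of its proof is a version
of Rota's representation~\cite{Rota}, which we prove in the form we need. We denote by
$\{t\}$ the fractional part of $t$.

\begin{proposition}[Resolvent of a rotation]\label{prop:markov}
  Let $\nu$ be a probability measure, and let $Pf(x)=\int\pp(x,y)f(y)\,\nu(\rd y)$, where
  $\pp$ is a non-negative irreducible measurable function and $P\un=\un$. Suppose that:
  \begin{equation}\label{eq:moments}
    \int(f-Pf)\,(Pf)^j\,\rd\nu=0\quad\text{for all $f\in L^\infty$ and all integers $j\geq0$}.
  \end{equation}
  Then either $\pp=1$ a.e., or there exist $\sigma>0$ and a function $\theta$, uniformly
  distributed on $[0,1)$, such that:
  \begin{equation}\label{eq:resolvent}
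    \pp(x,y)=\frac{\sigma}{1-\mathrm e^{-\sigma}}\,
    \mathrm e^{-\sigma\{\theta(x)-\theta(y)\}}\quad\text{a.e.}
  \end{equation}
\end{proposition}

\begin{proof}
  The case $j=0$ says that $\nu$ is invariant, so $P$ is a contraction of $L^2=L^2(\nu)$.
  By polynomial approximation and the density of $L^\infty$, we get:
  \begin{equation}\label{eq:key}
    \int(f-Pf)\,\phi(Pf)\,\rd\nu=0
    \quad\text{for all real $f\in L^2$ and all Lipschitz $\phi:\R\to\R$}.
  \end{equation}
  We shall use two further facts.
  \begin{enumerate}[(a)]
  \item\label{f:erg} \emph{If $Pf=f$, then $f$ is constant.} Indeed, for real $f$ the
    integral of $(f(x)-f(y))^2\pp(x,y)$ equals $2\langle f,f-Pf\rangle=0$, so the sets
    $\{f>t\}$ are invariant.
  \item\label{f:cpt} \emph{The image under $P$ of a bounded subset of $L^\infty$ is
      relatively compact in $L^2$.} Indeed, a bounded sequence $(f_n)$ in $L^\infty$ has a
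    subsequence which converges weakly in $L^2$, hence weakly-* in $L^\infty$. Along it,
    $Pf_n$ converges a.e.\ and boundedly.
  \end{enumerate}

  \emph{Step 1: a semigroup which preserves distributions.} Taking $\phi(t)=t$
  in~\eqref{eq:key} gives $\langle f,Pf\rangle=\norm{Pf}_2^2$, that is, $P+P^*=2P^*P$. The
  second identity gives $\ker P\subset\ker P^*$, and the first gives the reverse
  inclusion. So the closure $H$ of the range of $P$ equals $(\ker P)^\perp$, and $P$ is
  injective on $H$, with dense range in $H$. If $f_0\in\ker P$, comparing~\eqref{eq:key}
  for $f$ and for $f+f_0$ shows that $\phi(Pf)\perp f_0$. Hence $\phi(g)\in H$ for all
  $g\in H$ and all Lipschitz $\phi$. In particular, the bounded elements of $H$ form an
  algebra which is dense in $H$.

  Define $D=P^{-1}-\Id$ on $P(H)$. By~\eqref{eq:key}, we have $\int\phi(g)\,Dg\,\rd\nu=0$
  for $g\in P(H)$. Thus $-D$ is densely defined and dissipative, and $\Id+D$ is onto $H$.
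  By the Lumer--Phillips theorem~\cite[Theorem~II.3.15]{EN}, $-D$ generates a strongly
  continuous contraction semigroup $(Q_t)$ on $H$, and:
  \[
    P=\int_0^\infty\mathrm e^{-t}Q_t\,\rd t\quad\text{on }H.
  \]
  For $g\in P(H)$, the derivative of $t\mapsto\int\exp(iQ_tg)\,\rd\nu$ is
  $-i\int\exp(iQ_tg)\,DQ_tg\,\rd\nu=0$. By density, we get
  $\int\exp(iQ_tg)\,\rd\nu=\int\exp(ig)\,\rd\nu$ for all real $g\in H$. As $Q_t$ is linear,
  $(Q_tg_1,\dots,Q_tg_j)$ has the same distribution as $(g_1,\dots,g_j)$ for all
  $g_1,\dots,g_j\in H$. Applying this to $(g,|g|)$ and to $(f,g,fg)$, we obtain
  $Q_t|g|=|Q_tg|$ for real $g\in H$, and $Q_t(fg)=Q_tf\,Q_tg$ for bounded $f,g\in H$.

  \emph{Step 2: the eigenfunctions.} We now complexify $H$. If $f\in H$ is bounded, then
  $Q_tPf=PQ_tf$ and $\norm{Q_tf}_\infty=\norm f_\infty$, so the orbit of $Pf$ is relatively
  compact by~\ref{f:cpt}. By density, all orbits are relatively compact. For such a
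  semigroup, the Jacobs--de Leeuw--Glicksberg theorem~\cite[Theorem~V.2.14]{EN} states
  that $H$ is the direct sum of $\{g:Q_tg\to0\}$ and of the closed span of the
  eigenfunctions of the generator with purely imaginary eigenvalues. The first space is
  trivial, since the $Q_t$ are isometries. Hence $H$ is spanned by functions $\chi$ such
  that $Q_t\chi=\mathrm e^{-i\lambda t}\chi$ for some frequency $\lambda\in\R$. They
  satisfy $P\chi=\chi/(1+i\lambda)$.

  The function $|\chi|=\frac14\int_0^{2\pi}|\mathrm{Re}(\mathrm e^{ir}\chi)|\,\rd r$
  belongs to $H$ and is fixed by every $Q_t$. It is therefore constant by~\ref{f:erg}, and
  we normalize it to $1$. As $Q_t$ is real and multiplicative, the frequencies form a
  subgroup of $\R$. Let $\chi$ and $\chi'$ be two eigenfunctions. If their frequencies are
  equal, then $\chi\overline{\chi'}$ is constant by~\ref{f:erg}. Otherwise its integral
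  vanishes, since $Q_t$ preserves integrals.

  \emph{Step 3: periodicity.} A bounded interval contains finitely many frequencies.
  Otherwise, the corresponding functions $P\chi$ would form an infinite orthogonal family
  with norms bounded below, in contradiction with~\ref{f:cpt}. If $0$ is the only
  frequency, then $H$ consists of the constants and $\pp=1$. If not, the set of
  frequencies is $(2\pi/\sigma)\Z$ for some $\sigma>0$. Write the eigenfunction of
  frequency $2\pi/\sigma$ as $\chi=\mathrm e^{2i\pi\theta}$, with $0\leq\theta<1$. Since
  $\int\chi^n\,\rd\nu=0$ for $n\neq0$, the function $\theta$ is uniformly distributed. The
  space $H$ is spanned by the $\chi^n$, so it is the space of square integrable functions
  of $\theta$. The operator $P$ vanishes on $H^\perp$ and multiplies $\chi^n$ by
  $\sigma/(\sigma+2i\pi n)$. The operator with kernel~\eqref{eq:resolvent} does the same,
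  so the two kernels agree a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:affine}]
  Clearly~\ref{a:lin} implies~\ref{a:touch}. Assume~\ref{a:touch} at level $\ell$, and set
  $\alpha=\ell/R_0$. Since $R_e(\alpha\un)=\ell$, every strategy with loss $\ell$
  satisfies $\nu(\eta)=\alpha$. Conversely, let $\nu(\eta)=\alpha$. If $R_e(\eta)\neq\ell$,
  then moving $\eta$ along a segment towards $\zero$ or $\un$ gives a strategy with loss
  $\ell$ and a different cost, which is impossible. This proves~\ref{a:slice}.

  Assume~\ref{a:slice}, and scale $\kk$ so that $R_0=1$. The constant value of $R_e$ is
  $R_e(\alpha\un)=\alpha$. If $\norm{\xi-\un}_\infty$ is small, then $\alpha\xi/\nu(\xi)$
  belongs to $\Delta$, and thus:
  \begin{equation}\label{eq:local}
    R_e(\xi)=\nu(\xi).
  \end{equation}
  Taking $\xi=\un-\varepsilon\ind{A^c}\geq\ind{A}$ gives~\eqref{eq:strict}, so $\kk$ is
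  irreducible. Let $\psi>0$ satisfy $T\psi=\psi$, and set $Pf=T(\psi f)/\psi$. We
  parametrize the level set of $R_e$ by its eigenfunctions, in the spirit of Friedland and
  Karlin~\cite{FK}. For $f\in L^\infty$ and small $t$, let:
  \[
    \xi_t=\frac{1+tf}{1+tPf}=1+t\,(f-Pf)\sum_{j\geq0}(-tPf)^j .
  \]
  The positive function $\psi\,(1+tPf)$ is fixed by $TM_{\xi_t}$. By~\eqref{eq:PF}
  and~\eqref{eq:local}, we get $\nu(\xi_t)=1$ for all small $t$, which
  is~\eqref{eq:moments}. So Proposition~\ref{prop:markov} applies to
  $\pp(x,y)=\kk(x,y)\psi(y)/(\psi(x)c(y))$. If $\pp=1$, then~\eqref{eq:form} holds with
  $a=b=1$ and $h=\psi$. Otherwise it holds with $h=\psi\,\mathrm e^{-\sigma\theta}$,
  $a=\sigma/(1-\mathrm e^{-\sigma})$ and $b=a\,\mathrm e^{-\sigma}$. This
  proves~\ref{a:form}.

  Assume~\ref{a:form}. Since $\kk(x,y)\geq b\,h(x)c(y)/h(y)$ and the double norm is finite,
  we have $h\in L^p$. Let $\eta\neq\zero$, and set:
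  \[
    \ell=L(a,b)\,\nu(\eta)\quad\text{and}\quad
    F(x)=\exp\Big(\frac{a-b}{\ell}\int_{\{\theta<\theta(x)\}}\eta\,\rd\nu\Big).
  \]
  If $a=b$, then $T(\eta h)=\ell h$. If $a>b$, then $F$ is an absolutely continuous
  function of $\theta$ which increases from $1$ to $a/b$, and:
  \[
    T(\eta hF)=\frac{\ell\,h}{a-b}\Big(a\,(F-1)+b\,\Big(\frac ab-F\Big)\Big)=\ell\,hF .
  \]
  In both cases~\eqref{eq:PF} gives $R_e(\eta)=\ell$. This proves~\ref{a:lin}, with
  $R_0=L(a,b)$.
\end{proof}

\section{Contact for an extensive cost}\label{sec:ext}

\subsection{Rings and stars}

\begin{definition}[Rings and stars]
  The kernel $\kk$ is a \emph{ring} if there exist a ranking, a number $q\in(0,1]$, a
  finite (possibly empty) set $G$ of groups, called \emph{gates}, and positive measurable
  functions $u,v$ with $uv\in L^1$, such that for a.e.\ $x\neq y$:
  \begin{equation}\label{eq:ring}
    \kk(x,y)=u(x)\,\epsilon(x,y)\,v(y),\quad\text{where}\quad
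    \epsilon(x,y)=\big(\ind{\{y\prec x\}}+q\ind{\{y\succeq x\}}\big)\,
    \ind{\{\arc yx\cap G=\emptyset\}} .
  \end{equation}
  It is a \emph{star} if there is a group $o$, called the \emph{centre}, such that for
  a.e.\ $x\neq y$ we have $\kk(x,y)>0$ if and only if $o\in\{x,y\}$.
\end{definition}

Nothing is required of the transmission inside a group. We denote by $\ell_0$ the supremum
of $\kk(x,x)\mu(x)$ over the groups $x$, with $\ell_0=0$ if there is none.

\begin{theorem}[Extensive costs]\label{th:ext}
  Let $\kk$ be a kernel with $R_0>0$, and suppose that $\Omega$ is not a single group. The
  following properties are equivalent.
  \begin{enumerate}[(i)]
  \item\label{e:touch} There is an extensive cost for which the frontiers touch at some
    level.
  \item\label{e:form} The kernel $\kk$ is a ring or a star.
  \end{enumerate}
  In this case $\ell_0<R_0$, and for each $\ell\in(\ell_0,R_0)$ there is an extensive cost
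  for which the frontiers touch at level $\ell$.
\end{theorem}

\begin{remark}[Metapopulations]
  With $N$ groups, the $N(N-1)$ off-diagonal entries of a ring or a star depend on at most
  $2N$ real parameters. So for $N\geq4$ and almost every next-generation matrix, no
  extensive cost makes the frontiers touch. The same conclusion holds for the non-oriented
  cycle with $12$ nodes, the running example of~\cite{ddz}, which is neither a ring nor a
  star.
\end{remark}

\subsection{Construction of the cost}

\begin{proof}[Proof that~\ref{e:form} implies~\ref{e:touch}, and of the last assertion]
  Rings and stars are irreducible. For a ring with gates, this is because each point
  infects the next gate, and each gate infects everybody up to and including the next one.
  The $p$-th powers of the numbers $\kk(x,x)\mu(x)$ are summable, as the double norm is
  finite. So $\ell_0$ is zero or is attained at a group $x$. In the second case,
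  evaluating $T\psi=R_0\psi$ at $x$, with $\psi>0$, and using irreducibility, we get
  $\ell_0<R_0$.

  A star can also be written as $u(x)\epsilon(x,y)v(y)$ for $x\neq y$. Take $u(o)=v(o)=1$,
  take $u=\kk(\cdot,o)$ and $v=\kk(o,\cdot)$ elsewhere, and let $\epsilon(x,y)$ be $1$ if
  exactly one of $x,y$ is $o$, and $0$ otherwise. We have $uv\in L^1$ by H\"older's
  inequality. For both rings and stars, set
  $d(x)=(\kk(x,x)-u(x)\epsilon(x,x)v(x))\,\mu(x)$ on the groups and $d=0$ on $\oc$, so that
  $d\leq\ell_0$.

  Fix $\ell\in(\ell_0,R_0)$. For $\eta\in\Delta$, define the finite measure:
  \[
    \rd n=\frac{uv\,\eta}{\ell-d\,\eta}\,\rd\mu\leq\frac{uv}{\ell-\ell_0}\,\rd\mu .
  \]
  Suppose that $R_e(\eta)=\ell$, and let $\psi\geq0$ be a non-zero solution of
  $T(\eta\psi)=\ell\psi$. The function $F=(\ell-d\,\eta)\psi/u$ is finite, non-negative and
  non-zero, and it satisfies:
  \[
    F(x)=\int\epsilon(x,y)F(y)\,n(\rd y).
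  \]
  We derive an additive relation in each case. The sums below run over groups.

  \emph{Ring without gates.} We have $q\,n(F)\leq F\leq n(F)$, so $0<n(F)<\infty$. Moreover
  $F(x)=q\,n(F)+(1-q)\int_{y\prec x}F\,\rd n$, and the right-hand side equals $n(F)$ at
  $x=\infty$. If $q=1$, then $F$ is constant, and if $q<1$ we use
  Lemma~\ref{lem:volterra}. We get respectively:
  \begin{equation}\label{eq:rel1}
    n(\Omega)=1\qquad\text{and}\qquad
    (1-q)\,n(\oc)+\sum_x\log\big(1+(1-q)\,n(x)\big)=-\log q .
  \end{equation}

  \emph{Ring with gates $o_1\prec\dots\prec o_r$.} For $o_j\prec x\preceq o_{j+1}$, we have
  $F(x)=F(o_j)n(o_j)+\int_{\arc{o_j}{x}}F\,\rd n$, which is at most $F(o_{j+1})$.
  Lemma~\ref{lem:volterra} gives:
  \[
    F(o_{j+1})=F(o_j)\,n(o_j)\,\ce_n(\arc{o_j}{o_{j+1}}).
  \]
  The same holds from $o_r$ to $o_1$ with an extra factor $q$, by applying the lemma first
  after $o_r$ and then before $o_1$. If $F$ vanished at one gate, it would vanish
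  everywhere. Multiplying these $r$ relations, we obtain:
  \begin{equation}\label{eq:rel2}
    n(\oc)+\sum_{x\notin G}\log(1+n(x))+\sum_{x\in G}\log n(x)=-\log q .
  \end{equation}

  \emph{Star.} Outside $o$, the function $F$ is equal to $F(o)n(o)$. Evaluating the
  equation at $o$ gives:
  \begin{equation}\label{eq:rel3}
    n(\Omega\setminus\{o\})-1/n(o)=0 .
  \end{equation}

  Each left-hand side in~\eqref{eq:rel1}--\eqref{eq:rel3} has the form:
  \[
    \Phi(\eta)=\beta\int_{\oc}uv\,\eta\,\rd\mu+\sum_x\phi_x(\eta(x)),
  \]
  where $\beta>0$ and the $\phi_x$ are continuous and strictly increasing. Except at the
  gates and at the centre, we have $0\leq\phi_x\leq u(x)v(x)\mu(x)/(\ell-\ell_0)$, which is
  summable. At these finitely many exceptional groups, $\phi_x$ is bounded above and tends
  to $-\infty$ at $0$. The relation thus forces $\eta(x)\geq\delta$ there, for some
  $\delta>0$ and all $\eta\in\{R_e=\ell\}$. We replace each exceptional $\phi_x$ on
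  $[0,\delta]$ by a strictly increasing affine function with the same value at $\delta$.
  Then $C=\Phi(\un)-\Phi$ is an extensive cost, and it is constant on $\{R_e=\ell\}$.
\end{proof}

\subsection{There is no other example}

\begin{proof}[Proof that~\ref{e:touch} implies~\ref{e:form}]
  Let $C$ be an extensive cost for which the frontiers touch at level $\ell$. By
  Lemma~\ref{lem:irr}, the kernel is irreducible.

  Suppose first that $\mu$ is atomless. The set function $A\mapsto C(\ind{A^c})$ is
  additive by extensivity and countably additive by continuity. It has the same null sets
  as $\mu$, because $C$ is decreasing. By Lyapunov's convexity theorem, indicator
  functions are weak-* dense in $\Delta$. So $C$ is affine. Theorem~\ref{th:affine} shows
  that $\kk$ is a ring without gates, with $u=ah$, $v=c/h$ and $q=b/a$. (If $a=b$, any
  ranking will do.)

  Suppose now that there is a group $o$, and set $\Omega'=\Omega\setminus\{o\}$. If
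  $\Omega'$ is a single group, then $\kk$ is a star by irreducibility, so we assume that
  it is not. Scaling $\kk$ and $\mu$, we may take $R_0=1$ and $\mu(o)=1$.

  \medskip\emph{Step 1: the level set as a graph.} Let $S$ be the operator on
  $L^p(\Omega')$ whose kernel is the restriction of $\kk$. We have $\rho(S)<1$
  by~\eqref{eq:strict}. For $\xi$ close to $\un$ in $L^\infty(\Omega')$, define:
  \begin{gather*}
    U=(\Id-SM_\xi)^{-1}\kk(\cdot,o),\qquad
    V=(\Id-S^*M_\xi)^{-1}\kk(o,\cdot),\\
    \Gamma=(\Id-SM_\xi)^{-1}S=S(\Id-M_\xi S)^{-1},\qquad
    Z=\kk(o,o)+\int_{\Omega'}\kk(o,\cdot)\,\xi\,U\,\rd\mu .
  \end{gather*}
  By irreducibility, $U\in L^p$ and $V\in L^{p'}$ are positive a.e. The operator $\Gamma$
  has a non-negative kernel $\Gamma(x,y)$ of finite double norm, since composing on the
  right with a bounded operator multiplies the double norm by at most the norm of that
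  operator. These objects are smooth in $\xi$, and their derivatives in a direction
  $\zeta\in L^\infty(\Omega')$ are:
  \begin{equation}\label{eq:deriv}
    \dot U=\Gamma(\zeta U),\qquad\dot V=\Gamma^*(\zeta V),\qquad
    \dot\Gamma=\Gamma M_\zeta\Gamma,\qquad\dot Z=\int_{\Omega'}\zeta\,UV\,\rd\mu .
  \end{equation}
  Along a line $\xi+t\zeta$, the functions $U$, $V$ and $\Gamma(\cdot,\cdot)$ are power
  series in $t$ whose coefficients have geometrically bounded norms. These series converge
  absolutely a.e.\ for small $t$, so a.e.\ identities between them may be differentiated
  pointwise.

  Extend $\xi$ to a function $\hat\xi$ on $\Omega$ by $\hat\xi(o)=1/Z(\xi)$. The function
  equal to $Z$ at $o$ and to $U$ on $\Omega'$ is fixed by $TM_{\hat\xi}$, so
  $R_e(\hat\xi)=1$ by~\eqref{eq:PF}. Writing $T\psi=\psi$ in blocks, with $\psi(o)=1$,
  shows that $Z(\un)=1$. Hence, for $\xi$ close to $\un$, the function $\ell\hat\xi$ is a
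  strategy with loss $\ell$, and its cost does not depend on $\xi$.

  Set $C_A(\eta)=C(\eta\ind{A}+\ind{A^c})$, and $\Theta(z)=C_{\{o\}}(\ell/z)$ for $z$ near
  $1$. The function $\Theta$ is continuous and strictly increasing. By extensivity, we have
  for every measurable $A\subset\Omega'$:
  \begin{equation}\label{eq:additive}
    \Theta(Z(\xi))=C_\star(\ell)-C_A(\ell\xi)-C_{\Omega'\setminus A}(\ell\xi).
  \end{equation}

  \emph{Step 2: regularity of $\Theta$.} Choose $A$ such that $A$ and $\Omega'\setminus A$
  have positive measure. The function
  $z(t_1,t_2)=Z(\un+t_1\ind{A}+t_2\ind{\Omega'\setminus A})$ is smooth, with positive
  partial derivatives. By~\eqref{eq:additive}, we have
  $\Theta(z(t_1,t_2))=\alpha_1(t_1)+\alpha_2(t_2)$ with $\alpha_1,\alpha_2$ continuous.
  Integrate this identity against a smooth probability density in $t_2$ supported near
  $0$, and take $z$ as the new variable of integration. The dependence on $t_1$ is then
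  carried by a smooth factor, so $\alpha_1$ is smooth near $0$. Setting $t_2=0$, we see
  that $\Theta$ is smooth near $1$. Moreover:
  \[
    \Theta''(z)\,\partial_1z\,\partial_2z+\Theta'(z)\,\partial_1\partial_2z=0 .
  \]
  On $t_2=0$, this is a homogeneous linear differential equation for $\Theta'$. Since
  $\Theta$ is strictly increasing, $\Theta'$ does not vanish near $1$. We set
  $\gamma=-\Theta''/(2\Theta')$.

  \medskip\emph{Step 3: a quadratic identity.} On $\Omega'$, define:
  \[
    \rd\nu=UV\,\rd\mu\quad\text{and}\quad w_{xy}=\frac{\Gamma(x,y)}{U(x)V(y)}\geq0 .
  \]
  The measure $\nu$ is finite and $w\in L^1(\nu\otimes\nu)$. Let $A,B\subset\Omega'$ be
  disjoint. By~\eqref{eq:additive}, the mixed derivative of $\Theta\circ Z$ in the
  directions $\ind{A}$ and $\ind{B}$ vanishes. By~\eqref{eq:deriv}, this reads:
  \[
    \int_{A\times B}(w_{xy}+w_{yx})\,\nu(\rd x)\nu(\rd y)=2\gamma(Z)\,\nu(A)\,\nu(B).
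  \]
  Since $\oc$ can be cut into pieces of arbitrarily small $\nu$-measure, we deduce that
  for all $\xi$ close to $\un$:
  \begin{equation}\label{eq:second}
    w_{xy}+w_{yx}=2\gamma(Z)\quad\text{for a.e.\ }x\neq y .
  \end{equation}
  By~\eqref{eq:deriv} again, the derivative of $w_{xy}$ in the direction $\zeta$ is
  $\int B_{xyz}\,\zeta(z)\,\nu(\rd z)$, where:
  \[
    B_{xyz}=w_{xz}w_{zy}-w_{xy}w_{xz}-w_{xy}w_{zy}.
  \]
  \textbf{From now on, all the quantities are evaluated at $\xi=\un$.}
  Differentiating~\eqref{eq:second} gives $B_{xyz}+B_{yxz}=2\gamma'(1)$ for a.e.\
  $(x,y,z)$ with $x\neq y$. (Countably many directions $\zeta$ suffice, since $w$ is
  measurable for the square of a countably generated $\sigma$-field.)

  Set $s_{xy}=w_{xy}-\gamma(1)$ for $x\neq y$, and $s_{xx}=0$ on the groups.
  By~\eqref{eq:second}, $s$ is antisymmetric and $|s|\leq\gamma(1)$. If $z$ is the group
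  $x$ or the group $y$, then $B_{xyz}=-w_{xy}^2$ does not involve the diagonal of $w$. So
  we may replace $w$ by $\gamma(1)+s$ in $B$. With $\kappa=-\gamma'(1)-\gamma(1)^2$, we
  get:
  \begin{equation}\label{eq:third}
    s_{xy}s_{yz}+s_{yz}s_{zx}+s_{zx}s_{xy}=-\kappa
    \quad\text{for a.e.\ $(x,y,z)$ with $x\neq y$}.
  \end{equation}

  \emph{Step 4: the ranking.} We claim that $s_{xy}^2=\kappa$ for a.e.\ $x\neq y$. If $x$
  or $y$ is a group, take $z$ equal to this group in~\eqref{eq:third}. For a.e.\
  $x\in\oc$, Equation~\eqref{eq:third} gives:
  \[
    |s_{xy}s_{xz}-\kappa|\leq\gamma(1)\,|s_{xy}-s_{xz}|
    \quad\text{for a.e.\ }(y,z)\in\oc^2 .
  \]
  Thus $|rr'-\kappa|\leq\gamma(1)|r-r'|$ for all $r,r'$ in the essential range of
  $y\mapsto s_{xy}$ on $\oc$. Taking $r=r'$ proves the claim.

  In particular $\kappa\geq0$. If $\kappa>0$, a cyclic triple would make the left-hand side
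  of~\eqref{eq:third} equal to $3\kappa$. So Lemma~\ref{lem:rank} applies to
  $s/\sqrt\kappa$ and provides a ranking of $\Omega'$. If $\kappa=0$, we choose any
  ranking. With $a=\gamma(1)+\sqrt\kappa$ and $b=\gamma(1)-\sqrt\kappa\geq0$, we obtain:
  \begin{equation}\label{eq:w}
    w_{xy}=a\ind{\{y\prec x\}}+b\ind{\{y\succ x\}}\quad\text{for a.e.\ $x\neq y$ in $\Omega'$}.
  \end{equation}
  We extend the ranking to $\Omega$ by putting $o$ first, and we set $\sigma=a-b$.

  \medskip\emph{Step 5: a transport equation.} Set $U(o)=V(o)=\nu(o)=1$. As $Z=1$, we have
  $TU=U$ and $T^*V=V$. So $Pf=T(Uf)/U$ is a Markov operator which preserves $\nu$. Let
  $f\in L^\infty$ and $g=f-Pf$, so that $\nu(g)=0$. On $\Omega'$, we have
  $U\,Pf=f(o)\,\kk(\cdot,o)+S(Ug)+S(U\,Pf)$, and therefore:
  \[
    Pf(x)=f(o)+\int_{\Omega'}w_{xy}\,g(y)\,\nu(\rd y).
  \]
  Using~\eqref{eq:w} and $\int_{\Omega'}g\,\rd\nu=-g(o)$, we get on the whole of $\Omega$:
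  \begin{equation}\label{eq:transport}
    \Lambda\,g=f-F,\quad\text{where}\quad
    F(x)=F_0+\sigma\int_{y\prec x}g\,\rd\nu\quad\text{and}\quad F_0=f(o)-a\,g(o).
  \end{equation}
  Here the function $\Lambda$ does not depend on $f$. It equals $1$ on $\oc$, it equals $a$
  at $o$, and it equals $1+(w_{xx}-b)\,\nu(x)$ at the other groups $x$.

  We claim that for every group $x$:
  \begin{equation}\label{eq:Lambda}
    \Lambda(x)\geq\sigma\,\nu(x).
  \end{equation}
  This is clear for $x=o$. For $x\neq o$, consider the function
  $W=(\Id-S)^{-1}(U\ind{\{x\}})$ on $\Omega'$, that is,
  $W(z)=U(z)(\ind{\{z=x\}}+w_{zx}\nu(x))$. The function $J=(1+w_{xx}\nu(x))\,U-W$ vanishes
  at $x$, and satisfies $J\geq SJ$ on $\Omega'\setminus\{x\}$. The restriction of $S$ to
  this set has spectral radius less than $1$, so $J\geq0$. In other words,
  $w_{zx}\nu(x)\leq1+w_{xx}\nu(x)$ for a.e.\ $z\in\Omega'\setminus\{x\}$. The same argument
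  for $S^*$ gives the same bound on $w_{xz}\nu(x)$. The set $\Omega'\setminus\{x\}$ has
  positive measure and $\max(w_{xz},w_{zx})=a$ on it. Thus $a\,\nu(x)\leq1+w_{xx}\nu(x)$,
  which is~\eqref{eq:Lambda}.

  We also have $\Lambda(x)\geq1-b\,\nu(x)\geq1/2$ for all but finitely many groups. So
  $\Lambda$ either vanishes at a group or is bounded away from $0$. Wherever $\Lambda>0$,
  Equation~\eqref{eq:transport} reads:
  \begin{equation}\label{eq:P}
    Pf=(1-1/\Lambda)\,f+F/\Lambda .
  \end{equation}
  The first term only contributes to the transmission inside the groups.

  \medskip\emph{Step 6: solving the equation.} There are three cases.

  Suppose that $\Lambda(x_0)=0$ for a group $x_0$. Then $\sigma=0$ by~\eqref{eq:Lambda},
  and~\eqref{eq:transport} shows that $F$ is the constant $f(x_0)$. As $f$ is arbitrary,
  $\Lambda$ vanishes nowhere else. By~\eqref{eq:P}, we have $\kk(x,y)=0$ for a.e.\ $x\neq y$
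  outside $x_0$. Since $\kk$ is irreducible, it is a star with centre $x_0$.

  Suppose that $\Lambda>0$ and $\sigma=0$. Then $F$ is constant, and $\nu(g)=0$ gives
  $F=\nu(f/\Lambda)/\nu(1/\Lambda)$. By~\eqref{eq:P}, the kernel is a ring without gates,
  with $q=1$, $u=U/\Lambda$ and $v=V/(\nu(1/\Lambda)\,\Lambda)$.

  Suppose finally that $\sigma>0$. The measure $\rd m=(\sigma/\Lambda)\,\rd\nu$ is finite,
  and $m(x)\leq1$ for every group by~\eqref{eq:Lambda}. Let $G$ be the finite set of groups
  with $m(x)=1$, and write $\ce=\ce_{-m}$. Then $\ce(\Omega)<1$, and
  $q=\ce(\Omega\setminus G)$ belongs to $(0,1]$. Equation~\eqref{eq:transport} gives
  $F(x)=F_0+\int_{y\prec x}(f-F)\,\rd m$, and the right-hand side equals $F_0$ at
  $x=\infty$ since $\nu(g)=0$. Lemma~\ref{lem:volterra} at $x=\infty$ yields
  $(1-\ce(\Omega))F_0=\int\ce(\{z\succ y\})f(y)\,m(\rd y)$. The product
  $\ce(\{z\succ y\})\,\ce(\{z\prec x\})$ equals $\ce(\Omega)\,\ce(\arc yx)$ if $y\prec x$,
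  and $\ce(\arc yx)$ otherwise. Hence the lemma gives:
  \[
    F(x)=\frac1{1-\ce(\Omega)}\int_\Omega\ce(\arc yx)\,f(y)\,m(\rd y).
  \]
  With $\epsilon$ as in~\eqref{eq:ring}, we have:
  \[
    \ce(\arc yx)=\epsilon(x,y)\,
    \frac{\ce(\{z\prec x\}\setminus G)}{\ce(\{z\preceq y\}\setminus G)} .
  \]
  We conclude from~\eqref{eq:P} that~\eqref{eq:ring} holds with:
  \[
    u(x)=\frac{U(x)\,\ce(\{z\prec x\}\setminus G)}{\Lambda(x)}
    \quad\text{and}\quad
    v(y)=\frac{\sigma\,V(y)}{(1-\ce(\Omega))\,\Lambda(y)\,\ce(\{z\preceq y\}\setminus G)} .
  \]
  The function $uv$ is bounded by a multiple of $UV\in L^1$. So $\kk$ is a ring.
\end{proof}

\section{Large directed networks}\label{sec:net}

In this section $\Omega=[0,1]$, with the Lebesgue measure, and kernels take values in
$[0,1]$. The cut norm is $\norm{\kk}_\square=\sup_{A,B}|\int_{A\times B}\kk|$. The cut
distance between $\kk$ and $\kk'$ is the infimum of
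$\norm{\kk\circ(\varphi,\varphi)-\kk'}_\square$ over the measure-preserving bijections
$\varphi$ of $[0,1]$. We use the theorem of Lov\'asz and Szegedy~\cite[Theorem~5.1]{LS}:
every sequence of such kernels has a subsequence which converges for the cut distance. It
is stated there for symmetric kernels, but its proof, by weak regularity and martingale
convergence, does not use symmetry. Passing to the limit to study hereditary properties is
a method we take from Janson~\cite{Jan}.

Let $K_n$ be an $n\times n$ matrix with entries in $[0,1]$. We identify it with the step
kernel $\kk_n$ in which each vertex is an interval of length $1/n$. For a set $A$ of
vertices, $K_n[A]$ is the corresponding principal submatrix. We call $K_n$ a
\emph{tournament} if $K_n(i,j)+K_n(j,i)=1$ for $i\neq j$.

\begin{corollary}[Networks in which targeting is useless]\label{cor:net}
  Let $\alpha\in(0,1)$ and $r>0$. The following properties are equivalent.
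  \begin{enumerate}[(i)]
  \item\label{n:one} $\rho(K_n[A])=r|A|+o(n)$, uniformly over the sets $A$ of size
    $\lfloor\alpha n\rfloor$.
  \item\label{n:all} $\rho(K_n[A])=r|A|+o(n)$, uniformly over all sets $A$.
  \item\label{n:lim} Every limit point of $(K_n)$ for the cut distance has the
    form~\eqref{eq:form} described in Theorem~\ref{th:affine}, with $c=1$ and $L(a,b)=r$.
  \end{enumerate}
  For tournaments, they hold if and only if $r\leq1/2$ and $(K_n)$ converges to
  $\kk_{t,1-t}$, where $t\in[1/2,1)$ is the unique solution of $L(t,1-t)=r$.
\end{corollary}

The proof is by compactness, and gives no rate of convergence.

\begin{proof}
  Consider a subsequence which converges to a kernel $\kk$. After rearranging $\kk_n$, we
  have $\norm{\kk_n-\kk}_\square\to0$, and the vertices are sets of measure $1/n$.

  By interpolation between the norms $L^\infty\to L^1$ and $L^1\to L^\infty$, convergence
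  of $[0,1]$-valued kernels in cut norm implies convergence in operator norm on $L^2$. The
  spectral radius is norm continuous on compact operators. So it is continuous for the cut
  distance, and uniformly so by compactness. Multiplying $\kk_n-\kk$ by $\eta(y)$, with
  $\eta\in\Delta$, does not increase its cut norm. Therefore:
  \begin{equation}\label{eq:unif}
    \sup_{\eta\in\Delta}\big|R_e[\kk_n](\eta)-R_e[\kk](\eta)\big|\longrightarrow0 .
  \end{equation}
  Since $\rho(K_n[A])=n\,R_e[\kk_n](\ind{A})$, Theorem~\ref{th:affine} shows
  that~\ref{n:lim} implies~\ref{n:all} along every convergent subsequence, and thus along
  the whole sequence. Clearly~\ref{n:all} implies~\ref{n:one}.

  Assume~\ref{n:one}, and let $\eta\in\Delta$ have integral $\alpha$. Let $\eta_n$ be
  obtained by averaging $\eta$ on each vertex, so that
  $R_e[\kk_n](\eta_n)=R_e[\kk_n](\eta)$. Put each vertex in a set $A_n$ independently, with
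  probability given by $\eta_n$. For $f\in L^2$, the variable $\int f\,(\ind{A_n}-\eta_n)$
  is centred, with variance at most $\norm f_2^2/n$. Using a countable dense family of
  functions $f$, we can choose the sets $A_n$ so that $\ind{A_n}-\eta_n\to0$ weakly-*.
  Changing $o(n)$ vertices, we may also assume that $|A_n|=\lfloor\alpha n\rfloor$. The
  function $R_e[\kk]$ is uniformly continuous on the compact set $\Delta$, so
  $R_e[\kk](\ind{A_n})-R_e[\kk](\eta_n)\to0$. With~\eqref{eq:unif}, this gives:
  \[
    R_e[\kk](\eta)=\lim R_e[\kk_n](\eta_n)=\lim R_e[\kk_n](\ind{A_n})=r\alpha .
  \]
  In particular $R_0=r>0$, and Theorem~\ref{th:affine} gives~\ref{n:lim}.

  Suppose that the $K_n$ are tournaments and satisfy~\ref{n:lim}. A limit point satisfies
  $\kk(x,y)+\kk(y,x)=1$ and $\kk(x,y)\kk(y,x)=ab$ a.e. So it takes only the values $t$ and
  $1-t$, for some $t\in[1/2,1)$. If $t=1/2$, then $\kk=\kk_{t,1-t}$. Otherwise, let
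  $s(x,y)$ be the sign of $\kk(x,y)-1/2$. The larger of the products of $\kk$ along the two
  orientations of a triangle is $t^3$ if the triple is cyclic for $s$, and $t^2(1-t)$ if it
  is not. By~\eqref{eq:form}, this product is a.e.\ equal to $a^2b$. The four triples of a
  set of four points cannot all be cyclic, so almost no triple is cyclic. By
  Lemma~\ref{lem:rank}, we have $\kk=\kk_{t,1-t}\circ(\theta,\theta)$ for a ranking
  $\theta$, which we may take uniformly distributed by composing it with its distribution
  function. Thus $\kk$ is at cut distance $0$ from $\kk_{t,1-t}$, and $r=L(t,1-t)$.

  The function $t\mapsto L(t,1-t)$ decreases strictly from $1/2$ to $0$ on $[1/2,1)$. So
  $r\leq1/2$, and $t$ is the same for all the limit points. The converse follows
  from~\eqref{eq:unif} and Theorem~\ref{th:affine}.
\end{proof}

\end{document}
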